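\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Mean distance, switching graphs and the convergence rate of multiagent systems with lack of connection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperative system reaches consensus if each arrow of a fixed rooted graph has average weight at least $\mu$ in each time window of length $T$. Ancona, Bentaibi and Rossi estimated the contraction of the diameter in terms of the length of this graph.

We improve their constant under the same hypotheses: the exponential loss in $T$ is controlled by the mean distance to the root. For every tree and $\mu\le1/3$, the contraction that we obtain over one step of the estimate is optimal within a factor $e^{4\mu T}$. We then let the graph change from window to window. For $N$ agents and length at most $d$, a contraction of order $\mu^d$ occurs within $(d-1)(N-d)+1$ windows, and this number is optimal.

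Finally, for each fixed rooted graph and $\mu\in(0,1)$, we prove that the worst rate of convergence is $e^{-(\Delta+o(1))T}$ as $T\to+\infty$, where $\Delta$ is the value of a scheduling problem.
\end{abstract}

\section{Introduction and main results}

Agents that move towards their neighbours can reach consensus even when their links fail most of the time. The speed of this process is more delicate than its occurrence, because an additional directed link may slow it down. We study this speed for the system of $N\ge2$ agents
\begin{equation}\label{e-ODE}
\dot x_i(t)=\frac1N\sum_{j=1}^N M_{ij}(t)\,(x_j(t)-x_i(t)).
\end{equation}
The positions $x_i$ belong to a Euclidean space, and the weights $M_{ij}:[0,+\infty)\to[0,1]$ are always assumed measurable. Disagreement is measured by the diameter $\D(t):=\max_{i,j}|x_i(t)-x_j(t)|$. We describe connections in the language of \cite{ABR}.

\begin{definition}[Connectivity graph and distances]
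Let $T>0$ and $\mu\in(0,1]$. The $(T,\mu)$-connectivity graph $G(t)$ has nodes $1,\dots,N$, and contains the arrow $i\to j$, $i\ne j$, when $\frac1T\int_t^{t+T}M_{ij}\ge\mu$.

Let $G^*$ be a graph on the same nodes with a globally reachable node $I$, and let $d_i$ be the number of arrows of a shortest path from $i$ to $I$. The \emph{length} and the \emph{mean distance} are
$$d^*:=\max_i d_i,\qquad \bar d:=\frac1N\sum_i d_i.$$
We call $I$ a \emph{leader} if no arrow of $G^*$ leaves it. We call $G^*$ a \emph{tree} if, in addition, exactly one arrow leaves every other node.
\end{definition}

We consider Moreau's condition \cite{Moreau} and its weaker, sampled version:
\begin{description}
\item[(M)] $G(t)$ contains $G^*$ for all $t\ge0$;
\item[(S)] $G(kT)$ contains $G^*$ for all $k\in\N=\{0,1,\dots\}$.
\end{description}
Neither condition restricts the weights outside $G^*$. The main theorem of Ancona, Bentaibi and Rossi \cite[Theorem 1]{ABR} states that (S) implies $\D(nd^*T)\le C_0^n\,\D(0)$, with
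\begin{equation}\label{e-old}
C_0=1-\frac12\Big(\frac{\mu T}{N+\mu T}\Big)^{d^*}\exp(-2d^*T).
\end{equation}

We improve this theorem in three ways. We first keep its hypotheses and sharpen the constant. Throughout the article, we set
$$\eta:=1-e^{-\mu T/N}.$$

\begin{theorem}[Main result - constant graph]\label{t-main}
Assume (S). Let $\tau=d^*T$ and
\begin{equation}\label{e-C}
C=1-\eta^{d^*}\exp\Big(-\big(\bar d-\tfrac1N\big)T\Big).
\end{equation}
Then every solution of \eqref{e-ODE} satisfies
\begin{equation}\label{e-main}
\D(n\tau+t)\le\min\{1,Ce^{\tau-t}\}\,C^n\,\D(0)\qquad\text{for all }n\in\N,\ t\in[0,\tau].
\end{equation}
Conversely, for every tree $G^*$, every $T>0$ and every $\mu\le1/3$, there are weights satisfying (S) and a solution with $\D(0)=1$ and
$$1-\D(\tau)\le e^{4\mu T}(1-C).$$
\end{theorem}

\begin{corollary}\label{c-main}
Assume (S), and multiply each $M_{ij}(t)$ in \eqref{e-ODE} by a continuous function $\lambda_i(x)\phi_{ij}(x_i,x_j)$. If $0<\underline m\le\lambda_i\phi_{ij}\le\overline m$ along a solution, then $\D(nd^*T)\le C^n\D(0)$ for all $n\in\N$, with
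$$C=1-\big(1-e^{-\underline m\mu T/N}\big)^{d^*}\exp\Big(-\big(\bar d-\tfrac1N\big)\overline mT\Big).$$
\end{corollary}

\begin{remark}[Size of the improvement]
Since $\eta>\mu T/(N+\mu T)$ and $\bar d<d^*$, the constant \eqref{e-C} is smaller than $C_0$ for all values of the parameters. For each tree, the ratio between $1-C$ and the best contraction guaranteed at time $\tau$ tends to $1$ as $\mu\to0$. For the path with $N=T=10$ and $\mu=1/9$, \cite[Table 1]{ABR} reports $1-C_0\approx3.3\cdot10^{-88}$. Here $1-C\approx1.2\cdot10^{-28}$, and the optimal value is at most $86$ times larger.
\end{remark}

Our second result removes the constant graph $G^*$, and still gives the power of $\mu$ dictated by the length.

\begin{theorem}[Main result - switching graphs]\label{t-switch}
Let $d\in\{1,\dots,N-1\}$ and $K=(d-1)(N-d)+1$. Assume that, for every $k\in\N$, any two nodes of $G(kT)$ can reach a common node by paths of at most $d$ arrows. This holds, for example, if each $G(kT)$ has length at most $d$ to some globally reachable node, which may depend on $k$. Then every solution of \eqref{e-ODE} satisfies
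\begin{equation}\label{e-switch}
\D(nKT)\le\big(1-\eta^de^{-KT}\big)^n\,\D(0)\qquad\text{for all }n\in\N.
\end{equation}
No smaller number of windows guarantees a contraction of order $\mu^d$ as $\mu\to0$. Indeed, for $d\ge2$ and $\mu\le1/d$, there are weights for which each $G(kT)$ is a tree of length $d$, and a solution with $\D(0)=1$ and
$$1-\D((K-1)T)\le\binom{K-1}{d+1}\eta^{d+1}.$$
\end{theorem}

The converse in Theorem \ref{t-main} concerns a single interval $[0,\tau]$, and is most informative when $\mu T$ is bounded. Our third result treats the long-time rate when $\mu$ is fixed and $T$ is large. It identifies the number that should replace $2d^*$ in \eqref{e-old}, by means of a problem in which no differential equation appears.

\begin{definition}[Shelters]\label{d-shelter}
Fix $G^*$, $\mu$ and one of the conditions (S), (M). A \emph{schedule} is a family of weights satisfying that condition with $T=1$. A \emph{shelter opened at time $s$} is a vector $\sigma\in[s,+\infty)^N$ such that
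$$M_{ij}=0\text{ a.e. on }(\sigma_j,\sigma_i)\qquad\text{whenever }\sigma_j<\sigma_i.$$
Its \emph{size} is $\frac1N\sum_i(\sigma_i-s)$. A schedule \emph{splits at level} $\kappa\ge0$ if, for each rational $s\ge0$, there are two shelters $\sigma^-(s),\sigma^+(s)$ opened at $s$, of size at least $\kappa$, such that
\begin{equation}\label{e-disjoint}
\big(s,\sigma_i^-(s)\big)\cap\big(s',\sigma_i^+(s')\big)=\emptyset\qquad\text{for all }i,s,s'.
\end{equation}
We denote by $\Delta$ the supremum of the levels at which some schedule splits.
\end{definition}

Thus $\sigma_i$ is the time at which agent $i$ leaves a shrinking group that receives no influence from outside. Condition \eqref{e-disjoint} forbids an agent to be sheltered on both sides at once. Every schedule splits at level $0$.

\begin{theorem}[Main result - long windows]\label{t-long}
Fix any graph $G^*$ with a globally reachable node, $\mu\in(0,1)$, and one of the conditions (S), (M).
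\begin{enumerate}
\item For each $\kappa>\Delta$ there are $L\in\N$ and $T_0$ such that, for $T\ge T_0$, the condition implies $\D(nLT)\le(1-e^{-\kappa T})^n\D(0)$ for all solutions of \eqref{e-ODE} and all $n\in\N$.
\item For each $\kappa<\Delta$ and all sufficiently large $T$, there are weights satisfying the condition and a solution with $\D(0)=1$ and $\D(t)\ge\frac12\exp(-e^{-\kappa T}t)$ for all $t\ge0$.
\end{enumerate}
Hence the best guaranteed rate of exponential convergence is $e^{-(\Delta+o(1))T}$ as $T\to+\infty$.
\end{theorem}

\begin{theorem}[Value of the exponent]\label{t-value}
Let $\mu\in(0,1)$ and $q=\lceil\mu/(1-\mu)\rceil$. Let $H(z)=z^2/2$ for $0\le z\le1$ and $H(z)=z-1/2$ for $z\ge1$.
\begin{enumerate}
\item Under (S), one has $\Delta\le\bar d/q$. If $I$ is a leader, then also $\Delta\ge\bar d/q-2$.
\item Under (M), one has $\Delta\le\frac1N\sum_iH((1-\mu)d_i)$. The supremum of $\Delta$ over all $N$ and all graphs of a given length $d^*$ is exactly $H((1-\mu)d^*)$.
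\end{enumerate}
\end{theorem}

For graphs with a leader and large $\bar d$, the leading coefficient $1/q$ under (S) is therefore a staircase in $\mu$, with jumps at $\frac12,\frac23,\frac34,\dots$

Section \ref{s-coop} contains elementary facts on cooperative systems. The explicit estimates are proved in Section \ref{s-explicit}. Section \ref{s-long} proves Theorem \ref{t-long} and the upper bounds of Theorem \ref{t-value}. Section \ref{s-examples} gives the examples that complete Theorems \ref{t-main}, \ref{t-switch} and \ref{t-value}, and discusses earlier work. Section \ref{s-concl} lists what remains open.

\section{Cooperative systems}\label{s-coop}

This section fixes the normalization used in the proofs. Solutions are understood in the Carath\'eodory sense. We say that $i$ \emph{listens} to $j$ when $M_{ij}=1$.

\subsection{Reduction to the line and to unit windows}

The projection of a solution on a line is a solution, and $\D(t)$ is the largest of the projected diameters. It is thus enough to consider real-valued solutions. We also take $T$ as the unit of time. From now on, unless otherwise stated, windows have length $1$ and the system is
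\begin{equation}\label{e-scaled}
\dot x_i=h\sum_jM_{ij}(t)(x_j-x_i),\qquad h:=\frac TN,
\end{equation}
so that $\eta=1-e^{-\mu h}$. Affine changes of the position variable preserve solutions; in particular, $1-x$ is a solution whenever $x$ is. All our hypotheses are preserved by integer shifts of time.

\subsection{Comparison and contractivity}

The maximum of finitely many absolutely continuous functions is absolutely continuous. At almost every time, its derivative equals that of each function attaining it. We use this fact repeatedly, and all differential inequalities are meant almost everywhere.

\begin{proposition}\label{p-comparison}
Let $x$ solve \eqref{e-scaled}.
\begin{enumerate}
\item Let $z$ be absolutely continuous on an interval, with $z\ge x$ componentwise at its left endpoint. If $\dot z_i\ge h\sum_jM_{ij}(z_j-z_i)$ whenever $z_i<x_i$, then $z\ge x$ on the interval.
\item The function $\max_ix_i$ is nonincreasing, $\min_ix_i$ is nondecreasing, and $\dot\D\ge-T\D$.
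\end{enumerate}
\end{proposition}
\begin{proof}
Where $\max_i(x_i-z_i)$ is positive, its derivative is nonpositive. This gives the first statement, and constant choices of $z$ give the monotonicity. If $x_a$ is the minimum and $x_b$ the maximum, then
$$\dot\D\ge-h\sum_j\big[(x_b-x_j)+(x_j-x_a)\big]=-T\D.\qedhere$$
\end{proof}

\section{Proof of the explicit estimates}\label{s-explicit}

We first bound the influence transmitted during one window, then study walks through a sequence of graphs, and finally combine these tools.

\subsection{Barrier functions}

A barrier for a whole set of agents decays only through the agents outside that set. This is the source of the mean distance in \eqref{e-C}.

\begin{proposition}[Barrier for a set]\label{p-barrier}
Let $x\ge0$ solve \eqref{e-scaled}. Let $S$ be a nonempty set of agents, $r=N-|S|$, and assume $x_j(s)\ge c\ge0$ for all $j\in S$. Then
$$x_j(t)\ge\gamma(t):=ce^{-hr(t-s)}\qquad\text{for }j\in S,\ t\ge s.$$
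If moreover $i\notin S$ and $\int_s^{s+1}M_{ij}\ge\mu$ for some $j\in S$, then $x_i(s+1)\ge\eta ce^{-hr}$.
\end{proposition}
\begin{proof}
The function $u=\min_{j\in S}x_j$ satisfies $\dot u\ge-hru$, which proves the first claim. For the second, assume $c>0$ and put $z=x_i/\gamma$. When $z<1$, all agents of $S$ lie above $x_i$. Hence
$$\dot x_i\ge hM_{ij}(\gamma-x_i)-hrx_i,\qquad\text{that is,}\qquad\dot z\ge hM_{ij}(1-z).$$
Gr\"onwall's lemma for $(1-z)_+$ gives $z(s+1)\ge1-e^{-\mu h}=\eta$.
\end{proof}

In the first window we gain a little more by following two agents together. This gain is needed for the exact leading term as $\mu\to0$.

\begin{proposition}[Barrier for a pair]\label{p-pair}
Assume (S), and let $x$ solve \eqref{e-scaled} with values in $[0,1]$. If $d_a,d_b\le1$, then
$$1-x_b(1)+x_a(1)\ge\eta e^{-h(N-2)}.$$
\end{proposition}
\begin{proof}
Put $\gamma(t)=e^{-h(N-2)t}$. For any two distinct agents, let $w_{ab}=1-x_b+x_a\ge0$. Then
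$$\dot w_{ab}=h\sum_j\zeta_j,\qquad\zeta_j=M_{aj}(x_j-x_a)+M_{bj}(x_b-x_j).$$
Suppose $w_{ab}<1$, that is, $x_a<x_b$. At most one of the two terms of $\zeta_j$ is negative, and each is at least $-w_{ab}$. Thus $\zeta_j\ge-w_{ab}$, while $\zeta_a,\zeta_b\ge0$. It follows that
\begin{equation}\label{e-pair}
w_{ab}(t)\ge\gamma(t)\min\{1,w_{ab}(0)\}.
\end{equation}

Now let $d_a,d_b\le1$. The case $a=b$ is trivial, so let $a\ne b$, put $z=w_{ab}/\gamma$, and consider times at which $z<1$. If $a=I$, then $\zeta_I=M_{bI}(1-w_{ab})$, and so $\dot z\ge hM_{bI}(1-z)$. If $b=I$, the same holds with $M_{aI}$.

Otherwise, set $\xi=x_I(0)$ and $\overline M=\xi M_{aI}+(1-\xi)M_{bI}$. By \eqref{e-pair}, $w_{Ib}\ge\xi\gamma$ and $w_{aI}\ge(1-\xi)\gamma$. We write
$$\zeta_I=M_{aI}(w_{Ib}-w_{ab})+M_{bI}(w_{aI}-w_{ab}),$$
and use $\zeta_j\ge-w_{ab}$ for the $N-3$ indices $j\notin\{a,b,I\}$. This gives
$$\dot z\ge h\big[\overline M+(1-M_{aI}-M_{bI})z\big]\ge h\overline M(1-z),$$
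because $(1-\xi)M_{aI}+\xi M_{bI}\le1$. In all three cases, the coefficient of $h(1-z)$ has integral at least $\mu$ on $[0,1]$. Therefore $z(1)\ge\eta$.
\end{proof}

\subsection{Walks in the connectivity graphs}

Consider a finite sequence of graphs, one for each \emph{round}. In each round, a walker either stays still or makes one step along an arrow of the current graph.

\begin{proposition}\label{p-walk}
Let $1\le d\le N-1$ and consider $K=(d-1)(N-d)+1$ rounds. Assume that, in each graph, the nodes $a$ and $b$ can reach a common node by paths of at most $d$ arrows. Then two walkers starting from $a$ and $b$ can end at the same node after making at most $d$ steps each.
\end{proposition}
\begin{proof}
At any stage, let $A_l$ be the set of nodes that the first walker can occupy after at most $l$ steps, and define $B_l$ likewise. These sets increase with $l$ and with time. Suppose that $A_d$ and $B_d$ are still disjoint after the last round. Let $\pi$ be the projection of the real line on $[0,N-d]$, and define
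$$\Phi=\sum_{l=1}^{d-1}\Big[\pi\big(|A_l|-l\big)+\pi\big(|B_{d-l}|-(d-l)\big)\Big].$$
Each term is a nonnegative integer and is nondecreasing in time. Since $|A_l|+|B_{d-l}|\le N$, each bracket is at most $N-d$. Hence $0\le\Phi\le K-1$, and some round leaves all terms unchanged.

Consider such a round, and use primes for the sets after it. Let $\Gamma(S)$ consist of $S$ and the endpoints of the current arrows starting in $S$. Then
$$A_0'=A_0=\{a\},\qquad A'_l=A_l\cup\Gamma(A_{l-1})\quad(l\ge1).$$
Let $c$ be the common node given by the hypothesis. By symmetry, we may assume $c\notin A'_d$. For $l\le d$, the set $A_l$ contains $a$ but not $c$, so $|\Gamma(A_l)|>|A_l|$. Setting $\nu_l=|A_l|-l$ and $\nu'_l=|A'_l|-l$, we obtain
$$\nu'_l\ge\nu_{l-1}\quad(1\le l\le d),\qquad\nu_0=1,\qquad\nu'_d\le N-d-1.$$
As $\pi(\nu'_l)=\pi(\nu_l)$ for $l\le d-1$, it follows that
$$1=\pi(\nu_0)\le\pi(\nu_1)\le\dots\le\pi(\nu_{d-1})\le N-d-1.$$
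These values are interior to $[0,N-d]$. Therefore $\nu'_l=\nu_l$, and $\Gamma(A_{l-1})\subseteq A_l$, for $1\le l\le d-1$. But then $A'_d$ contains $\Gamma^d(\{a\})$, which contains $c$. This is a contradiction.
\end{proof}

\subsection{Proof of the estimates in Theorems \ref{t-main}, \ref{t-switch} and Corollary \ref{c-main}}

In the two linear statements, we normalize $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$.

\begin{proof}[Proof of \eqref{e-main}]
Let $V_k=\{i:d_i\le k\}$, $r_k=N-|V_k|$, and
$$g_k=\min_{i\in V_k}x_i(k)+\min_{i\in V_k}\big(1-x_i(k)\big).$$
Proposition \ref{p-pair} gives $g_1\ge\eta e^{-h(r_0-1)}$. Proposition \ref{p-barrier}, applied with $S=V_k$ to both $x$ and $1-x$, gives $g_{k+1}\ge\eta e^{-hr_k}g_k$. Since $\sum_{k=0}^{d^*-1}r_k=\sum_id_i=N\bar d$, we find
$$1-\D(d^*)=g_{d^*}\ge\eta^{d^*}e^{-h(N\bar d-1)}=1-C.$$
Iterating and returning to the original time, we get $\D(n\tau)\le C^n\D(0)$. By Proposition \ref{p-comparison}, $\D(n\tau+t)$ is bounded both by $\D(n\tau)$ and by $e^{\tau-t}\D((n+1)\tau)$.
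\end{proof}

\begin{proof}[Proof of Corollary \ref{c-main}]
In the original time, $t\mapsto x(t/\overline m)$ solves \eqref{e-ODE} with the weights $\lambda_i\phi_{ij}M_{ij}/\overline m$, evaluated at $t/\overline m$. They take values in $[0,1]$ and satisfy (S) with parameters $(\overline mT,\underline m\mu/\overline m)$. We conclude by \eqref{e-main}.
\end{proof}

\begin{proof}[Proof of \eqref{e-switch}]
Fix $a,b$. Apply Proposition \ref{p-walk} to $G(K-1),\dots,G(0)$, in this order, and let $c$ be the meeting node. Proposition \ref{p-barrier} with $S=\{j\}$ gives $x_j(k+1)\ge e^{-T}x_j(k)$, and $x_i(k+1)\ge\eta e^{-T}x_j(k)$ for each arrow $i\to j$ of $G(k)$. The same holds for $1-x$. Multiplying along the two walks yields
$$x_a(K)\ge\eta^de^{-KT}x_c(0),\qquad1-x_b(K)\ge\eta^de^{-KT}\big(1-x_c(0)\big).$$
Their sum gives $x_b(K)-x_a(K)\le1-\eta^de^{-KT}$, and iteration completes the proof.
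\end{proof}

\section{Long windows}\label{s-long}

In the normalization \eqref{e-scaled}, the admissible weights are exactly the schedules of Definition \ref{d-shelter}, and $T$ enters only through the gain $h$.

\subsection{From slow solutions to shelters}

We first extract approximate shelters from any solution whose minimum moves very little.

\begin{proposition}\label{p-approx}
Let $x$ solve \eqref{e-scaled} with values in $[0,1]$. Let $s\ge0$ and $\kappa>0$, and assume $\min_ix_i(s+N\kappa)\le e^{-\kappa T}$. Then there is $\sigma\in[s,s+N\kappa]^N$ such that:
\begin{enumerate}
\item $x_i<1/2$ on $(s,\sigma_i)$ for every $i$;
\item $\int_{\sigma_j}^{\sigma_i}M_{ij}\le N/T$ whenever $\sigma_j<\sigma_i$;
\item $\frac1N\sum_i(\sigma_i-s)\ge\kappa-(N\log2)/T$.
\end{enumerate}
\end{proposition}
\begin{proof}
We evolve a set $U$ and a barrier $\gamma$, starting at time $s$ from $U=\{1,\dots,N\}$ and $\gamma=1$. As soon as some $i\in U$ satisfies $x_i\ge\gamma/2$, we let $\sigma_i$ be the current time, remove $i$ from $U$ and halve $\gamma$. Several removals may follow one another at the same time. Between removals, we let $\dot\gamma=-h|U|\gamma$. Agents that remain at time $s+N\kappa$ receive $\sigma_i=s+N\kappa$.

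The first property holds because $\gamma\le1$. By Proposition \ref{p-barrier}, every removed agent stays at or above $\gamma$. Between removals, for $i\in U$ and $j\notin U$, we therefore have
$$\dot x_i\ge\tfrac12hM_{ij}\gamma-h|U|x_i,\qquad\text{that is,}\qquad\frac d{dt}\frac{x_i}\gamma\ge\tfrac12hM_{ij}.$$
On $(\sigma_j,\sigma_i)$, the ratio $x_i/\gamma$ lies in $[0,1/2]$ and only jumps upwards. Integration gives the second property.

The third property is clear if some $\sigma_i$ equals $s+N\kappa$. Otherwise, after the last removal all agents are at least $2^{-N}\exp(-h\sum_i(\sigma_i-s))$. The minimum is nondecreasing, so this number is at most $e^{-\kappa T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-long}, Statement 1]
By iteration, it suffices to prove the case $n=1$. Suppose that it fails for some $\kappa>\Delta$. Then, for each $k\ge1$, there are $T_k\ge k$, a schedule $M^k$, and a corresponding solution $x^k$ of \eqref{e-scaled} with values in $[0,1]$, whose diameter at time $k$ exceeds $1-e^{-\kappa T_k}$.

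Fix a rational $s\ge0$. For $k\ge s+N\kappa$, Proposition \ref{p-approx} applies to $x^k$ and $1-x^k$, and produces vectors $\sigma^{k,-}(s)$ and $\sigma^{k,+}(s)$. For each $k$, these vectors satisfy \eqref{e-disjoint}, since $x_i^k$ cannot be both below and above $1/2$.

By a diagonal argument, we may assume that $\sigma^{k,\pm}(s)\to\sigma^\pm(s)$ for every rational $s$, and that $M^k\to M$ weakly-$*$ in $L^\infty(0,+\infty)$. Conditions (S) and (M) pass to this limit, so $M$ is a schedule. The disjointness of the open intervals in \eqref{e-disjoint} also passes to the limit. Since the weights are uniformly bounded, the last two properties of Proposition \ref{p-approx} show that the $\sigma^\pm(s)$ are shelters for $M$ of size at least $\kappa$. This contradicts $\kappa>\Delta$.
\end{proof}

\subsection{From shelters to slow solutions}

For the converse, we add to a schedule all the connections that its shelters allow. The added connections pull each agent back towards those who have been sheltered for longer.

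\begin{proof}[Proof of Theorem \ref{t-long}, Statement 2]
For $\kappa\le0$, the claim follows from Proposition \ref{p-comparison}. Let $0<\kappa<\Delta$. Choose a rational $\varepsilon>0$ and a schedule $M$ that splits at level $\kappa+2\varepsilon$. For $f\in\N$, put
$$s_f=f\varepsilon,\qquad\sigma_i^{f,\pm}=\max_{g\le f}\sigma_i^\pm(s_g),\qquad U_f^\pm(t)=\{i:\sigma_i^{f,\pm}>t\}.$$
Each $\sigma^{f,\pm}$ is a shelter opened at $s_f$, of size at least $\kappa+2\varepsilon$. Indeed, if $g$ attains the maximum for $i$, then $(\sigma_j^{f,\pm},\sigma_i^{f,\pm})$ is contained in $(\sigma_j^\pm(s_g),\sigma_i^\pm(s_g))$. The sets $U_f^\pm(t)$ increase with $f$, decrease with $t$, and are nonempty for $t\le s_{f+1}$.

For $t\in[s_F,s_{F+1})$, the sets $U_F^-(t)$ and $U_F^+(t)$ are disjoint by \eqref{e-disjoint}. At such a time, define
$$\widetilde M_{ij}(t)=\begin{cases}0&\text{if some }U_f^\pm(t)\text{ with }f\le F\text{ contains $i$ but not $j$,}\\1&\text{otherwise.}\end{cases}$$
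The shelter property gives $\widetilde M\ge M$ a.e., so $\widetilde M$ is a schedule. Let $x$ solve \eqref{e-scaled} with these weights, and fix $p\in\N$.

\emph{Step 1: two clusters form.} During $[s_p,s_{p+1})$, the agents of $U_p^+(t)$ listen only to agents of this group. All of them listen to the members of the smallest nonempty $U_f^+(t)$. Comparing the two extreme agents of the group with one such member, we see that the diameter of the group decays at rate at least $h$. Departures cannot increase it. The same holds for $U_p^-(t)$.

Put $\rho=e^{-h\varepsilon/2}$. At time $s_p+\varepsilon/2$, the two groups span intervals $J^-,J^+$ of length at most $\rho\D(s_p)$. Their remaining members stay in these intervals until $s_{p+1}$. During this time, an agent outside the convex hull of $J^-\cup J^+$ belongs to neither group, and so listens to everybody. The amount by which the maximum or the minimum lies outside this hull thus decays at rate at least $h$. Hence
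\begin{equation}\label{e-cluster}
\D(s_{p+1})\le\operatorname{dist}(J^-,J^+)+4\rho\,\D(s_p).
\end{equation}

\emph{Step 2: the gap persists.} Fix one sign and omit it from the notation. Let $w_f(t)=1$ for $t\le s_{f+1}$, and $w_f(t)=\exp\big(-h\int_{s_{f+1}}^t|U_f(u)|\,du\big)$ afterwards. For $t\ge s_{p+1}$, define
$$z_i(t)=\max J+\D(s_p)\sum_{f\ge p\,:\,\sigma_i^f\le t}w_f(t).$$
On bounded intervals, $z_i$ has finitely many jumps, all upwards. We claim that $x\le z$.

If the sum contains a term equal to $1$, then $z_i\ge\max_jx_j(s_p)\ge x_i$. At time $s_{p+1}$, this covers the agents outside $U_p(s_{p+1})$, while the others lie in $J$. For $t\in[s_F,s_{F+1})$ with $F>p$, it covers the agents outside $U_F(t)$.

Now let $i\in U_F(t)$, and let $c$ be the least index with $i\in U_c(t)$. Then $i$ listens exactly to $U_c(t)$, and its sum runs over $p\le f<c$. Between jumps,
$$h\sum_j\widetilde M_{ij}(z_j-z_i)=-\D(s_p)\sum_{p\le f<c}h|U_f(t)|\,w_f(t)=\dot z_i.$$
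Proposition \ref{p-comparison}, applied between consecutive jumps, proves the claim.

Let $t=s_{p+n}$ with $n\ge1$, and choose $i$ in the smallest nonempty $U_f(t)$ with $f\ge p$. Only indices with $U_f(t)=\emptyset$ contribute to $z_i(t)$. There are at most $n$ of them, and for each one
$$w_f(t)=\exp\Big(-h\sum_j(\sigma_j^f-s_{f+1})_+\Big)\le e^{-(\kappa+\varepsilon)T}.$$
Thus $\min_ix_i(s_{p+n})\le\max J+ne^{-(\kappa+\varepsilon)T}\D(s_p)$. If $J^-,J^+$ are disjoint, we apply this bound to $x$ with the left interval and to $-x$ with the right one. We obtain
\begin{equation}\label{e-gap}
\D(s_{p+n})\ge\operatorname{dist}(J^-,J^+)-2ne^{-(\kappa+\varepsilon)T}\D(s_p),
\end{equation}
which is trivially true if they intersect.

\emph{Step 3: iteration.} Let $Q=\lceil e^{\kappa T}\rceil$. For large $T$, we have $\varepsilon T\ge1$ and $4\rho+2(Q+1)e^{-(\kappa+\varepsilon)T}\le1/4$. Then \eqref{e-cluster} and \eqref{e-gap} give, for every $p$,
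$$\D(s_{p+Q+1})\ge\D(s_{p+1})-\tfrac14\D(s_p).$$
Consequently, $\D(s_{p+1})\ge\frac12\D(s_p)$ implies
$$\D(s_{p+Q+1})\ge\tfrac12\D(s_{p+1})\ge\tfrac12\D(s_{p+Q}).$$
Take $x_i(0)=1$ on $U_0^+(0)$ and $x_i(0)=0$ elsewhere. The members of $U_0^\pm(t)$ do not move before $s_1$, so $\D(s_1)=\D(0)=1$. By induction, $\D(s_{kQ+1})\ge2^{-k}$ for all $k$. In the original time, monotonicity gives
$$\D(t)\ge2^{-1-t/(Q\varepsilon T)}\ge\tfrac12\exp(-e^{-\kappa T}t).\qedhere$$
\end{proof}

\subsection{Upper bounds for the exponent}

We now prove the upper bounds in Theorem \ref{t-value}. Put $\beta=1-\mu$, so that $q\beta<1\le(q+1)\beta$. Consider a schedule that splits at level $\kappa$. By \eqref{e-disjoint}, for each rational $s$ one of its two shelters satisfies $\sigma_I=s$. We work with that shelter.

\begin{proof}[Proof under (S)]
Take $s=0$. Each interval $(k/q,(k+1)/q)$ lies in one window and is longer than $\beta$. No weight of an arrow of $G^*$ can vanish a.e. on it. Induction on $d_i$ then gives $\sigma_i\le d_i/q$, and so $\kappa\le\bar d/q$.
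\end{proof}

\begin{proof}[Proof under (M)]
For an arrow $e$ of $G^*$, let $\theta_e(s)=\max\{t\ge s:\int_s^tM_e=0\}$. This map is nondecreasing, right-continuous, and constant on each $[s,\theta_e(s)]$. The zero set of $M_e$ has measure at most $\beta$ in every unit interval, so $\theta_e(s)\le s+\beta$.

Fix $i\ne I$ and put $k=d_i$, $z=k\beta$. List the arrows of a shortest path from $i$ to $I$ as $e_1,\dots,e_k$, starting from the end at $I$. Define
$$\Theta_0(s)=s,\qquad\Theta_l=\theta_{e_l}\circ\Theta_{l-1},\qquad W_i(s)=\Theta_k(s)-s\in[0,z].$$
The shelter property gives $\sigma_i-s\le W_i(s)$. Therefore
\begin{equation}\label{e-W}
\kappa\le\frac1N\sum_{i\ne I}W_i(s)
\end{equation}
for rational $s$, and for all $s\ge0$ by right-continuity.

We now bound the time average of $W_i$. Take finitely many points $s\in[0,R]$ with distinct values $\Theta_k(s)$. For each $l$, their intervals $[\Theta_{l-1}(s),\Theta_l(s)]$ are disjoint, because two intersecting ones would have the same right endpoint. These intervals lie in $[0,R+z]$, and $M_{e_l}$ vanishes a.e. on them. Summing their lengths over $l$, we get
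\begin{equation}\label{e-packing}
\sum_sW_i(s)\le z(R+z+1).
\end{equation}

For $0<u<z$, let $E_u=\{s\in[0,R]:W_i(s)>u\}$. By \eqref{e-packing}, $\Theta_k$ takes finitely many values $v$ on $E_u$. Let $t_v$ be the infimum of the points of $E_u$ with value $v$; all these points lie in $[t_v,v-u]$. We have $v-t_v\le z$, and \eqref{e-packing} gives $\sum_v(v-t_v)\le z(R+z+1)$ by passage to the limit. Thus
$$|E_u|\le\sum_v(v-t_v-u)\le\Big(1-\frac uz\Big)\sum_v(v-t_v)\le(z-u)(R+z+1).$$
Since also $|E_u|\le R$,
$$\int_0^RW_i(s)\,ds=\int_0^z|E_u|\,du\le(R+z+1)\int_0^z\min\{1,z-u\}\,du=(R+z+1)H(z).$$
Averaging \eqref{e-W} over $[0,R]$ and letting $R\to+\infty$, we obtain $\kappa\le\frac1N\sum_iH(\beta d_i)\le H(\beta d^*)$.
\end{proof}

\section{Examples and comparison with the literature}\label{s-examples}

The following examples prove the remaining statements. They use the normalization \eqref{e-scaled}. Active arrows have weight $1$, and all other weights vanish.

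\begin{example}[The converse in Theorem \ref{t-main}]
Let $G^*$ be a tree and $\mu\le1/3$. Choose a path $a_{d^*}\to\dots\to a_1\to a_0=I$, and recall that $r_k$ counts the agents with $d_i>k$. Start from $x_I=1$, with all other agents at $0$.

For $1\le k\le d^*$, we describe the window $[k-1,k]$ in its local time $[0,1]$. The tree arrow leaving $i\ne a_k$ is active on $[0,\mu]$ if $d_i>k$, and on $[1-\mu,1]$ otherwise. In addition:
\begin{itemize}
\item If $k=1$, agent $a_1$ listens to $I$ on $[\mu,2\mu]$. It listens to all $j$ with $d_j>1$ on $[2\mu,1]$, and to the other $j$ with $d_j=1$ on $[2\mu,1-\mu]$.
\item If $k\ge2$, agent $a_{k-1}$ listens to all $j$ with $d_j=k$ on $[0,1-2\mu]$, and $a_k$ listens to $a_{k-1}$ on $[1-2\mu,1-\mu]$. Both listen to all $j$ with $d_j>k$ during the whole window.
\end{itemize}
After time $d^*$, all tree arrows stay active. Thus (S) holds.

By induction on $k$, agents with $d_j>k$ stay at $0$ during window $k$, and those with $d_j=k$ stay at $0$ until their tree arrow is activated in that window. Direct integration shows that $y_k=x_{a_k}(k)$ satisfies
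\begin{align*}
y_1&=\eta\exp\big(-h(1-2\mu)r_1-h(1-3\mu)(N-2-r_1)\big),\\
y_k&=\eta\exp\big(-hr_k-h(1-2\mu)(r_{k-1}-r_k)\big)\,y_{k-1}\qquad(k\ge2).
\end{align*}
Since $x_I\equiv1$, $r_{d^*}=0$ and $r_1\le N-2$, multiplication gives
$$1-\D(d^*)\le y_{d^*}=(1-C)\,e^{\mu h(3(N-2)+r_1)}\le e^{4\mu T}(1-C).$$
\end{example}

\begin{example}[The converse in Theorem \ref{t-switch}]
Let $d\ge2$ and $\mu\le1/d$. For $p=1,\dots,N-d$, let $G_p$ be the tree with arrows
$$i\to p+1\quad(i\le p),\qquad i\to i+1\quad(p<i<p+d-1),\qquad i\to N\quad(p+d-1\le i<N).$$
It has leader $N$ and length $d$. Going backwards from time $K-1$, assign $d-1$ windows to $G_1$, then $d-1$ windows to $G_2$, and so on. After time $K-1$, use $G_1$. In each window, activate the arrows level by level for a time $\mu$, beginning with those farthest from $N$. The window then replaces $x_i$ by $(1-\eta)x_i+\eta x_j$ for each arrow $i\to j$.

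Start from $x_N=1$, with all other agents at $0$. Consider a walker that starts from node $1$, goes through the windows backwards, and in each round follows its arrow with probability $\eta$. Then $x_1(K-1)$ is the probability that it reaches $N$. Call phase $p$ the $d-1$ rounds that use $G_p$.

We claim that a walker starting phase $p$ at a node $i$ with $p<i<N$ has already made at least $i-p+1$ steps. This is vacuous for $p=1$. For the induction, there are two cases.
\begin{itemize}
\item A walker starting phase $p$ at a node $i\le p$ cannot reach $N$ in that phase. It needs $i'-p$ steps to reach a node $i'>p$, which is the claim for phase $p+1$.
\item For a walker starting at $i>p$, every step not ending at $N$ raises the index by one. It has thus made at least $i'-p+1$ steps whenever it is at $i'<N$ during this phase.
\end{itemize}
The claim follows. Moreover, $N$ can only be reached in the second case, from some $i'\ge p+d-1$, and hence with at least $d+1$ steps in total. A union bound gives
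$$1-\D(K-1)\le x_1(K-1)\le\binom{K-1}{d+1}\eta^{d+1}.$$
\end{example}

\begin{example}[The lower bounds in Theorem \ref{t-value}]
Let $I$ be a leader. Choose a period $P$, numbers $c_0<c_1<\cdots$, and offsets $\psi_i$ for $i\ne I$, with $\psi_i=\psi_j$ for every arrow $i\to j\ne I$. Keep the arrows of $G^*$ leaving $i$ active, except on
$$(c_{d_i-1},c_{d_i})+\psi_i+P\Z.$$
Given $s$, let $u_i\in[0,P)$ be the residue of $s-c_0-\psi_i$ modulo $P$. Define
\begin{equation}\label{e-wave}
\sigma_I^-(s)=s,\qquad\sigma_i^-(s)=s+(c_{d_i}-c_0-u_i)_+\quad(i\ne I).
\end{equation}
For each arrow $i\to j$ we have $d_j\ge d_i-1$, so $(\sigma_j^-,\sigma_i^-)$ is empty or lies in an inactive interval of $i$. Hence $\sigma^-(s)$ is a shelter. As $I$ listens to nobody, we obtain a second shelter of any size $\kappa$ by setting $\sigma_I^+(s)=s+N\kappa$ and $\sigma_i^+(s)=s$ for $i\ne I$. Condition \eqref{e-disjoint} holds. It remains to choose the parameters.

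\emph{Condition (S).} Take $P=2$, $\psi_i=0$, and
$$c_k=\frac{k-1+\lceil k/q\rceil}{q+1}.$$
These are the consecutive noninteger multiples of $1/(q+1)$, starting from $-1/(q+1)$. Each $(c_{k-1},c_k)$ either has length $1/(q+1)$ and lies in one window, or has one piece of that length in each of two adjacent windows. Every arrow is therefore inactive for at most $1/(q+1)\le1-\mu$ in each window, and (S) holds. Since $c_k-c_0\ge k/q$, the size of \eqref{e-wave} is at least $\bar d/q-2$.

\emph{Condition (M).} Take $P=1$ and $c_k=(1-\mu)k$. The weights on $G^*$ are $1$-periodic with mean $\mu$, so (M) holds. Let $G^*$ be a tree with $n$ branches. Each branch consists of a chain of $d^*-1$ nodes leading to $I$, with $\ell$ leaves attached to its far end (directly to $I$ if $d^*=1$). Give branch $b$ the offset $b/n$. For every $s$, the $n$ residues in increasing order are at most $1/n,2/n,\dots,1$. The size of \eqref{e-wave} is then at least
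$$\frac{\ell}{1+n(d^*-1+\ell)}\sum_{b=1}^n\Big((1-\mu)d^*-\frac bn\Big)_+.$$
Letting $\ell\to+\infty$ and then $n\to+\infty$, we obtain $\int_0^1((1-\mu)d^*-u)_+\,du=H((1-\mu)d^*)$. This completes the proof of Theorem \ref{t-value}.
\end{example}

\subsection{Comparison with the literature}

The closest work is \cite{ABR}, from which we take the setting, the reduction to linear scalar systems and the use of exponential barriers. The proof there gives the coefficient $2\frac{N-1}Nd^*$, slightly better than the one in \eqref{e-old}. It is still more than twice the coefficient $\bar d-\frac1N$ in \eqref{e-C}. Cicolani, Continelli and Pignotti \cite{CCP} treat rooted graphs with delays and decaying excitation, which we do not consider. Without these two features, their Proposition 3.6 gives a contraction whose exponent is proportional to $((d^*)^2+3d^*)T/2$.

Following extreme values over the successive levels of a rooted graph is an established technique. Angeli and Bliman \cite{AB} use it to obtain tight discrete-time estimates along spanning trees. Shi and Johansson \cite{SJ} use it in continuous time under arc balance. They also prove a discrete-time estimate whose exponential loss is analogous to $e^{-d^*T}$, so the removal of the factor $2$ from \eqref{e-old} is to be expected. The contribution of Theorem \ref{t-main} lies in the mean distance and in the matching example for every tree.

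The two extreme cases of Proposition \ref{p-walk} are known. The case $d=1$ is the scrambling property; see \cite{BS} for its use in continuous time. The case $d=N-1$ is the fact that a composition of $N-1$ rooted graphs is scrambling \cite{CMA,CFN}. Applied directly, that fact gives the power $\mu^{N-1}$ whatever the length. A pigeonhole argument over all graphs, in the spirit of \cite[Section 4.2]{ABR}, would recover $\mu^d$ with exponentially many windows. The distance of a pair of nodes to a common node was used for fixed graphs by Cotil \cite{Cotil}.

Weak-$*$ compactness of persistently exciting signals, used in Section \ref{s-long}, appears in \cite{CS,BS}. Chitour and Sigalotti \cite{CS} also found, for stabilization problems, that attainable rates undergo a bifurcation as the level of excitation varies. Moving groups with little exchange with the outside are a known obstruction to consensus, as in the absolute infinite flow property of Touri and Nedi\'c \cite{TN}. Shelters are a one-directional, finite-lifetime form of this idea, and Theorem \ref{t-long} shows that their size determines the exponent for each prescribed graph.

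\section{Conclusions}\label{s-concl}

In the estimates proved here, the length of the graph fixes the power of $\mu$, also when the graph switches. For a constant graph, the exponential cost of long windows is bounded through the mean distance, and its exact asymptotic value is given by a scheduling problem.

Some questions remain open. We have not shown that the factor $e^{-KT}$ in Theorem \ref{t-switch} is optimal. The constants $L$ and $T_0$ in Theorem \ref{t-long} come from compactness and may depend on $N$. Finally, for a given graph with a leader, our closed formula for $\Delta$ under (S) is accurate only up to an additive error of $2$, and we have no closed formula for general graphs.

\end{document}
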